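# Tracking Drifting MDPs through Kinks: Tight Rates for Bellman Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

When a discounted Markov decision process (MDP) drifts along a smooth path, its optimal values bend abruptly at *kinks*, where an optimal action changes. Zhang, Imani and Lan (2026) bound the error of tracking these values by the length, curvature and kinks of the path. With $T$ Bellman backups spread along the path, their bound is at best of order $1/T$. We determine how far any deterministic algorithm can improve on it, when error is measured both at and between backups. For unit speed and acceleration $\kappa\in[1,T]$, the minimax error is $\Theta(\kappa^{1/4}T^{-5/4})$. For MDPs of size polynomial in $T$ it is $\widetilde\Theta(\kappa^{1/3}T^{-4/3})$, and without kinks it is $\widetilde\Theta(\kappa T^{-2})$. We also find the rate, up to logarithms, for every intermediate number of kinks. The lower bounds use fixed transitions and allow arbitrary adaptive queries. The matching algorithms apply backups to compressed forecasts of the value path.

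## 1 Introduction

An agent in a drifting environment cannot solve its MDP afresh at every moment. A backup over the whole state space takes time, and the environment keeps moving while it runs. Zhang, Imani and Lan (2026) describe this motion by a path $\tau\mapsto M(\tau)$. Their tracking recursion charges each update for the length, curvature and kinks traversed since the previous one. Over $T$ updates, the length term alone leaves an error bound of order $1/T$.

Smoothness suggests that one can do better. Rewards and transitions can be extrapolated a few updates ahead with error $O(T^{-2})$. Optimal values cannot, because of the kinks. This raises a question that an upper bound cannot answer: *how much accuracy do curvature and kinks cost the best possible tracker?*

The answer comes from a conflict in timing. Resolving many nearby kinks takes many backups, so the work must start early. Curvature lets the kinks move after the work has started. Balancing these effects gives the following minimax errors, shown for $\kappa=1$ and up to logarithms.

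| Number of kinks | All finite MDPs | Polynomial-size MDPs |
|---|---|---|
| $K\le T^{1/3}$ | $(K+1)^2\,T^{-2}$ | $(K+1)^2\,T^{-2}$ |
| $T^{1/3}\le K\le T^{1/2}$ | $K^{1/2}\,T^{-3/2}$ | $T^{-4/3}$ |
| $K\ge T^{1/2}$ | $T^{-5/4}$ | $T^{-4/3}$ |

The paper makes three contributions.

- **Tight tracking rates.** We determine the joint dependence on backups, curvature and kinks. The rate $\kappa^{1/4}T^{-5/4}$ is tight up to constants.
- **Lower bounds for every solver.** We construct paths on which no deterministic tracker is second-order accurate, whatever its memory or computing power.
- **Trackers that beat first order.** Two sketching algorithms attain the rates without any assumption on action gaps.

## 2 Related Work

**Tracking by contraction.** Running a contraction against a moving fixed point gives error proportional to the drift per step (Bernstein and Dall'Anese, 2018). Zhang, Imani and Lan (2026), the closest work, express that drift through path geometry. Madden, Becker and Dall'Anese (2021) prove tracking lower bounds for first-order optimization methods, and Khodadadian (2026) proves them for noisy affine fixed points. Both constrain only first differences of the target. Musavi et al. (2026) schedule a budget of complete replanning steps.

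**Prediction and query complexity.** Prediction-correction methods reach second order on smooth problems (Simonetto et al., 2016) and have nonsmooth extensions (Bastianello, Simonetto and Carli, 2019). Their guarantees concern the sampling instants. For a fixed MDP, Goyal and Grand-Clément (2023) and Lee and Ryu (2023) prove lower bounds for methods that stay in the span of earlier residuals.

**Widths and sketches.** One of our sketches applies Kashin's subspaces scale by scale, as in the classical estimates of Sobolev widths (Kashin, 1977). The other derandomizes Count-Min (Cormode and Muthukrishnan, 2005). Estimating only differences of iterates is borrowed from variance-reduced value iteration (Sidford et al., 2018). Our lower bounds use the standard trace argument for widths and the sign-counting method of Alon, Frankl and Rödl (1985). Malykhin (2024) proves closely related $L_1$ rigidity results for independent functions.

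**Our approach.** We treat the values on a future time window as one function, to be approximated by few vectors. The new points are that late changes can make all earlier backups useless, and that refining the approximation on shrinking windows matches this obstruction.

## 3 Preliminaries

Fix a discount $\gamma\in(0,1)$, an integer $T\ge2$ and $\kappa\in[1,T]$. Put $h=1/T$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve constants depending only on $\gamma$. Logarithms are to base two. We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\|f\|_I=\sup_{\tau\in I}\|f(\tau)\|$.

Let $M(\tau)=(\mathcal S,\mathcal A,P_\tau,r_\tau,\gamma)$, $\tau\in[0,1]$, be a path of finite MDPs with optimal values $V^\star_\tau$ and $Q^\star_\tau$. A *kink* is a time at which some state has two optimal actions.

**Definition 3.1 (Admissible path).** For $K\in\{0,1,\dots,\infty\}$, a path is admissible if it is $C^2$, has at most $K$ kinks, and satisfies
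$$\|r_\tau\|\le1,\qquad \|\partial_\tau r_\tau\|+\|\partial_\tau P_\tau\|\le1,\qquad \|\partial_{\tau\tau}r_\tau\|+\|\partial_{\tau\tau}P_\tau\|\le\kappa .$$

With the discrete metric on states, such paths have $\mathrm{PL}\lesssim1$ and $\mathrm{Curv}\lesssim\kappa$ in the sense of Zhang, Imani and Lan.

**Definition 3.2 (Tracker).** A tracker is a deterministic algorithm that knows $\mathcal S,\mathcal A,\gamma,T,\kappa,K$. At each time $th$, $t=1,\dots,T$, it chooses any array $Q$ and receives the backup
$$\mathcal T_{th}Q=r_{th}+\gamma P_{th}u_t,\qquad u_t(s)=\max_aQ(s,a).$$
We call $u_t$ the *query*. At every time $\tau$ the tracker reports $\widehat Q_\tau$, using the answers received so far. Its *error* is $\|\widehat Q-Q^\star\|_{[1/2,1]}$.

Let $\mathcal E$ be the minimax error over admissible paths. Let $\mathcal E_N$ be the same quantity under the restriction $|\mathcal S||\mathcal A|\le N$. The following facts are standard.

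**Lemma 3.3 (Regularity).** Put $\Lambda=3(1-\gamma)^{-3}$. Each coordinate of $V^\star_\tau$ is bounded by $\Lambda$, is $\Lambda$-Lipschitz in $\tau$, and becomes convex after adding $\Lambda\kappa\tau^2/2$. Between kinks, $\|\partial_{\tau\tau}V^\star_\tau\|\le\Lambda\kappa$. Running value iteration has error $\lesssim h$.

## 4 Quantifying the Cost of Curvature and Kinks

**Theorem 4.1 (Dimension-free rate).** Let
$$R=\min\left\{\frac{\kappa(K+1)^2}{T^2},\ \frac{\sqrt{\kappa(K+1)}}{T^{3/2}},\ \frac{\kappa^{1/4}}{T^{5/4}}\right\}.$$
Then
$$R\ \lesssim\ \mathcal E\ \lesssim\ \min\{R\log^4T,\ \kappa^{1/4}T^{-5/4}\}.$$
In particular, $\mathcal E\asymp\kappa^{1/4}T^{-5/4}$ whenever $K\ge\sqrt{T/\kappa}$.

The bounds of Zhang, Imani and Lan do not depend on the number of states. Theorem 4.1 gives the best possible tracking guarantee of that kind. Its hardest examples have exponentially many states, and the next theorem shows that their size matters.

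**Theorem 4.2 (Tabular rate).** Let $N\ge2^{16}T^{4/3}$ and
$$R'=\min\left\{\frac{\kappa(K+1)^2}{T^2},\ \frac{\kappa^{1/3}}{T^{4/3}}\right\}.$$
Then $R'\lesssim\mathcal E_N\lesssim R'\log^5N$.

For $\kappa=1$, accuracy $\varepsilon$ therefore costs about $\varepsilon^{-4/5}$ backups in general, $\varepsilon^{-3/4}$ at polynomial size, and $\varepsilon^{-1/2}$ without kinks. The contraction bound asks for $\varepsilon^{-1}$.

The proofs use the increasing function
$$\varphi(n)=\min\{\kappa n^2h^2,\ \sqrt{\kappa n}\,h^{3/2}\},$$
for which $R=\varphi(\min\{K+1,\sqrt{T/\kappa}\})$.

## 5 Hiding Value Motion behind Kinks

### 5.1 The hard paths

Choose powers of two $n$ and $k$, and put $m=256n$, subject to
$$n\le T/2,\qquad k\le\min\{m,\ 256T/(\kappa n^2)\}.\tag{1}$$
Set
$$W=nh,\qquad\delta=h/256,\qquad\eta=2^{-21}\kappa W^2,\qquad\theta_i=1-W+i\delta\quad(0\le i\le m).$$
Split the indices $1,\dots,m$ into *blocks* of $k$ consecutive indices. Let $\chi$ be the $C^2$ ramp that is $0$ until time $1-2W$, is $1$ from time $1-W$, and follows a rescaled copy of $6y^5-15y^4+10y^3$ in between. Then $|\chi'|\le2/W$ and $|\chi''|\le6/W^2$.

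The MDP has *roots*, *leaves* and an absorbing sink. Its actions are $0,\dots,k+1$. Transitions depend on neither time nor action: each root moves to its own distribution on the leaves, and each leaf moves to the sink. At roots and at the sink, action $0$ pays $0$ and the others pay $-1$.

Each leaf has a block $\{i_0+1,\dots,i_0+k\}$ and signs $x_1,\dots,x_k\in\{\pm1\}$. With $x_0=x_{k+1}=0$, its action $j$ pays
$$4\eta(2jz-j^2)+\eta x_j\chi(\tau),\qquad z=(\tau-\theta_{i_0})/\delta.\tag{2}$$
These rewards are tangents to a parabola, each raised or lowered late in the path. Let $X_i$ be the vector on leaves that records the sign $x_{i-i_0}$ if $i$ lies in the leaf's block, and $0$ otherwise.

**Lemma 5.1 (Values of the hard paths).** These paths are admissible for $K\ge2^{11}n$. On the leaves, $V^\star_{\theta_i}=B_i+\eta X_i$, where $B_i$ depends only on the block of the leaf.

### 5.2 Choosing the signs

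Call the last $2n$ queries *late* and the others *early*. Early answers do not depend on the signs, so the signs can be chosen after the early queries are known.

**Proposition 5.2 (Lower bounds).** Assume (1) and $K\ge2^{11}n$.

(a) Every tracker has error at least $\frac14\gamma\eta\sqrt{k/m}$ on some path of this form.

(b) If $k=m$, every tracker has error at least $\gamma\eta/10$ on some such path with $128(T+1)+2$ states.

When $T/\kappa$ is large, taking $k=1$ and $n\asymp\sqrt{T/\kappa}$ in (a) gives $\kappa^{1/4}T^{-5/4}$ with three actions. The error occurs at a time $\theta_i$. Proposition 5.2 thus also holds in discrete time, if one full backup takes 256 environment steps.

## 6 Tracking with Sketched Backups

### 6.1 Forecasts and sweeps

Tile the path, backwards from time $1$, by *windows* $I=[b,b+W]$ with $\kappa W\le1/12$. The backups for $I$ are taken in its *preparation period* $(b-2W,b-W]$. All estimates of $V^\star$ are clipped to $[-\Lambda,\Lambda]$, which cannot increase their error.

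Let $\mathcal F(I)$ consist of the functions $I\to\mathbb R^{\mathcal S}$ whose coordinates are convex and $2\Lambda$-Lipschitz. Let $\mathrm{Env}f$ be the coordinatewise supremum of the affine minorants of $f$ with slopes in $[-2\Lambda,2\Lambda]$. It belongs to $\mathcal F(I)$.

**Lemma 6.1 (Probes and sweeps).**

(a) Given $u\in\mathbb R^{\mathcal S}$, four consecutive backups yield forecasts $\hat r_\tau$ and $\widehat{P_\tau u}$ on $I$, with errors $\lesssim\kappa W^2$ and $\lesssim\kappa W^2\|u\|$. We call this a *probe*.

(b) For bounded $f$, we have $\|\mathrm{Env}f-V^\star\|_I\le\|f-V^\star\|_I+\Lambda\kappa W^2$.

(c) Let $\|v\|\le\Lambda$, and let $G(\tau)$ approximate $P_\tau(V(\tau)-v)$ within $g$ on $I$. A *sweep* probes $v$ and forms
$$Q(\tau)=\hat r_\tau+\gamma\widehat{P_\tau v}+\gamma G(\tau),\qquad V^+=\mathrm{Env}\max_aQ .$$
Both $\|Q-Q^\star\|_I$ and $\|V^+-V^\star\|_I$ are at most $\gamma\|V-V^\star\|_I+g+C\kappa W^2$.

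A sweep performs one step of value iteration at all times in the window at once. The cost lies in computing $G$.

### 6.2 Two sketches

**Lemma 6.2 (Subspace sketch).** Let $f$ be a difference of two members of $\mathcal F(I)$, with $\|f\|_I\le d\le W$. For any integer $n\ge1$, $6n$ probes determine $P_\tau f(\tau)$ on $I$ with error $\lesssim\sqrt{dW}/n+\kappa W^3$.

**Lemma 6.3 (Hashing sketch).** Suppose $|\mathcal S||\mathcal A|\le N$ and $1\le n\le N$, and put $\lambda=\log(2N)$. For $V\in\mathcal F(I)$, $O(n\lambda^2)$ probes determine $P_\tau(V(\tau)-V(b))$ on $I$ with error $\lesssim\lambda(W/n^2+\kappa W^2)$.

Interpolating at $n$ equally spaced times would leave error of order $W/n$ at a kink. Both sketches improve on this by combining many times in each query.

### 6.3 Tracking guarantees

**Proposition 6.4 (Single-scale tracker).** If $N\ge T$, then $\mathcal E_N\lesssim\kappa^{1/3}T^{-4/3}\log^5N$.

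**Proposition 6.5 (Multiscale tracker).** For a sufficiently large constant $C_*$, let
$$n=\min\{\lfloor\sqrt{T/\kappa}\rfloor,\ \lceil C_*(K+1)\log^2T\rceil\}.$$
Then $\mathcal E\lesssim\varphi(n)$.

The multiscale tracker corrects a coarse forecast on ever shorter windows. A shorter window offers fewer backups, but needs a much smaller correction. The sketching errors therefore form a geometric series.

## 7 Conclusion

Bounded curvature improves the tracking order from $1$ to exactly $5/4$, or to $4/3$ at polynomial size. Kinks are what prevent order $2$. These results concern deterministic trackers, exact backups and a fixed discount, and they count only backups as cost. The lower bounds rely on measuring error between backups. We leave open the rates for randomized trackers, the rates for error measured only at backup times, and the dependence on $1-\gamma$.

## Appendix A: Cited Results

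**Tverberg (1966).** Any list of at least $(q-1)(d+1)+1$ points in $\mathbb R^d$ can be split into $q$ parts whose convex hulls share a point.

**Warren (1968); Pollack and Roy (1993).** If $M\ge q$, then $M$ real polynomials of degree at most $d$ in $q$ variables realize at most $(8edM/q)^q$ sign patterns in $\{-,0,+\}^M$.

**Kashin (1977); Garnaev and Gluskin (1984).** For $1\le q\le M$, there is a subspace $E\subset\mathbb R^M$ of dimension at most $q$ such that, for all $x$ and an absolute constant $C$,
$$\mathrm{dist}_\infty(x,E)\le C\sqrt{\log(eM/q)/q}\ \|x\|_2 .$$

**Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

## Appendix B: Proofs

### B.1 Proof of Lemma 3.3

Put $H=(1-\gamma)^{-1}$. The value $V$ of a fixed deterministic policy satisfies
$$(I-\gamma P)V=r,\quad(I-\gamma P)V'=r'+\gamma P'V,\quad(I-\gamma P)V''=r''+\gamma P''V+2\gamma P'V'.$$
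Hence $\|V\|\le H$, $\|V'\|\le H^2$ and $\|V''\|\le\kappa H^2+2H^3\le\Lambda\kappa$. Taking a maximum over policies preserves the bound, the Lipschitz constant and the stated convexity. Between kinks the optimal policy is unique, and so constant by continuity.

The function $Q^\star=r+\gamma PV^\star$ is also $\Lambda$-Lipschitz. The iterates $Q_t=\mathcal T_{th}Q_{t-1}$, $Q_0=0$, therefore have errors $e_t\le\gamma(e_{t-1}+\Lambda h)$. So $e_t\le H\gamma^t+H\Lambda h$, and reporting the latest iterate has error $\lesssim h$ on $[1/2,1]$. ∎

### B.2 Proof of Lemma 5.1

By (1), $k\eta\le\delta/32$. The first term of (2) has slope at most $16k\eta/\delta\le1/2$ in $\tau$. It vanishes at $z=j/2$, which is a time in $[0,1]$. Thus leaf rewards have size at most $1/2+\eta\le1$, speed at most $1/2+2\eta/W\le1$, and acceleration at most $6\eta/W^2\le\kappa$.

The sink has value zero, and neither it nor a root has ties. At a leaf, action $j+1$ pays $8\eta(z-z_j)$ more than action $j$, where
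$$z_j=j+\tfrac12-\tfrac18\chi(\tau)(x_{j+1}-x_j)\in[j+\tfrac14,\ j+\tfrac34].$$
These thresholds increase strictly with $j$, so a tie for the maximum requires $z=z_j$ for some $j$. Then $\tau>\theta_0$, so $\chi=1$ and $\tau-\theta_0$ is a multiple of $\delta/8$. There are at most $8m=2^{11}n$ such times.

At an integer $z$, the optimal action is $z$ clipped to $[0,k+1]$. Substituting it in (2) gives the formula. ∎

### B.3 Proof of Proposition 5.2

Throughout, queries are restricted to the leaves. Run the tracker on one path. Suppose a vector $\zeta$ on the leaves is orthogonal to every query and sums to zero on each block. Suppose also that some root has distribution $p\ge|\zeta|$.

Then $p+\zeta$ and $p-\zeta$ are distributions. By induction on time, replacing $p$ by either one changes no query, answer or report. By Lemma 5.1, the two resulting values of $Q^\star_{\theta_i}$ at this root differ by $2\gamma\eta\langle\zeta,X_i\rangle$. On one of the two paths, therefore,
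$$\text{error}\ \ge\ \gamma\eta\,|\langle\zeta,X_i\rangle|.\tag{3}$$

**(a)** Give each block $2k(T+1)$ leaves, and let $D$ be the total number of leaves. Include one root for every distribution whose masses are multiples of $1/(2D)$. By rounding up, every $\zeta$ with $\|\zeta\|_1\le1/2$ satisfies $|\zeta|\le p$ for some root.

Represent each leaf by its values under the early queries, a point in dimension at most $T$. By Tverberg's theorem, the leaves of each block split into $2k$ parts that support distributions with identical means for all early queries.

Give these parts the $2k$ sign vectors formed by the rows of a $k\times k$ Hadamard matrix and their negatives. Index the coordinates of these vectors by the block. Write $\mu_x$ for the distribution on the part with signs $x$. For $i$ in the block, put
$$\nu_i=\frac1{2k}\sum_x x_i\,\mu_x .$$
We have $\sum_xx_i=0$ and $\frac1{2k}\sum_xx_ix_{i'}=\mathbf 1\{i=i'\}$. So $\nu_i$ is orthogonal to the early queries, sums to zero on each block, and satisfies $\langle\nu_i,X_{i'}\rangle=\mathbf 1\{i=i'\}$. For $a\in\mathbb R^m$, two applications of Cauchy–Schwarz give
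$$\Big\|\sum_ia_i\nu_i\Big\|_1\le\sum_{\text{blocks }\beta}\|a_\beta\|_2\le\sqrt{m/k}\,\|a\|_2 .$$

Now complete the run with these signs. The vectors $a$ for which $\sum a_i\nu_i$ is orthogonal to the late queries form a subspace of codimension at most $2n\le m/2$. Its orthogonal projector $\Pi$ has trace at least $m/2$, so $\Pi_{ii}\ge1/2$ for some $i$. Take
$$a=\Pi e_i,\qquad\zeta=\tfrac12\sqrt{k/m}\sum_{i'}a_{i'}\nu_{i'}.$$
Then $\|\zeta\|_1\le1/2$ and $\langle\zeta,X_i\rangle\ge\frac14\sqrt{k/m}$. Apply (3).

**(b)** There is one block. Use $D=128(T+1)$ leaves and one root, with the uniform distribution. Let the $T+1-2n$ columns of $U$ be the early queries and the all-ones vector. Consider all $D\times m$ matrices
$$Y=UA+U'A',$$
where $A$, $A'$ and the $D\times2n$ matrix $U'$ are arbitrary. Their $Dm$ entries are polynomials of degree at most two in $(T+1)m+2nD=Dm/64$ variables. They realize at most $(1024e)^{Dm/64}<2^{3Dm/16}$ sign patterns.

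A Hamming ball of radius $Dm/10$ contains at most $2^{Dm/2}$ sign matrices. Hence some $X\in\{\pm1\}^{D\times m}$ disagrees with every pattern, with zeros read as $+$, in more than $Dm/10$ entries. Its entrywise $\ell_1$ distance from every $Y$ then exceeds $Dm/10$.

Use $X$ as the signs, complete the run, and take the late queries as $U'$. Some column $X_i$ has $\ell_1$ distance at least $D/10$ from the span of $U$ and $U'$. By duality there is a vector $y$ orthogonal to that span with $\|y\|_\infty\le1$ and $\langle y,X_i\rangle\ge D/10$. Apply (3) with $\zeta=y/D$. ∎

### B.4 Proof of Lemma 6.1

**(a)** Query $0$ twice and, if $u\ne0$, query $u/\|u\|$ twice. Extrapolate each pair of answers linearly. Both functions have second derivative at most $\kappa$, and every point of $I$ is within $3W$ of the backups. Each extrapolation thus errs by at most $\frac92\kappa W^2$. The first is $\hat r$. The second minus the first, multiplied by $\|u\|/\gamma$, is $\widehat{P_\tau u}$.

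**(b)** The map $\mathrm{Env}$ is monotone and commutes with adding constants, so it is nonexpansive. It fixes $\mathcal F(I)$, and hence preserves the clipping range. By Lemma 3.3,
$$\bar V(\tau)=V^\star_\tau+\tfrac12\Lambda\kappa(\tau-b)^2\tag{4}$$
belongs to $\mathcal F(I)$ and lies within $\frac12\Lambda\kappa W^2$ of $V^\star$. The claim follows from $\|\mathrm{Env}f-\bar V\|_I\le\|f-\bar V\|_I$.

**(c)** Subtract $Q^\star_\tau=r_\tau+\gamma P_\tau V^\star_\tau$ from $Q(\tau)$, and apply (a) and (b). ∎

### B.5 Proof of Lemma 6.2

Split $I$ into $n$ *cells* of length $\rho=W/n$. Let $\mathcal J_j$ be the $2^jn$ intervals obtained by halving the cells $j$ times. Let $\psi_J$ be the hat function of height one on $J$. Let $c_J(f)$ be the mean of $f$ at the ends of $J$, minus its value at the midpoint. If $f_0$ is the linear interpolant of $f$ on the cells, then
$$f=f_0-\sum_{j\ge0}\sum_{J\in\mathcal J_j}c_J(f)\,\psi_J.\tag{5}$$
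The partial sums are the successive dyadic interpolants. For a convex scalar function $w$,
$$0\le c_J(w)\le\tfrac14|J|\cdot(\text{increase of }w'\text{ inside }J).\tag{6}$$

Fix a state and a level $j$, and let $x=(c_J(f))_{J\in\mathcal J_j}$ at that state. Then $\|x\|_\infty\le2d$, and (6) gives $\|x\|_1\le2\Lambda\rho2^{-j}$. Hence $\|x\|_2\lesssim\sqrt{d\rho2^{-j}}$.

By Kashin–Garnaev–Gluskin there is a subspace $E_j$, the same for all states, of dimension at most $\lfloor n2^{-j/2}\rfloor$, with
$$\mathrm{dist}_\infty(x,E_j)\lesssim\sqrt{(j+1)2^{j/2}/n}\ \|x\|_2 .$$
If the dimension bound is zero, this holds trivially for $E_j=\{0\}$. In (5), replace each $x$ by a nearest point $y\in E_j$ in the maximum norm. Hats of one level have disjoint interiors, so the resulting function $\tilde f$ satisfies
$$\|\tilde f-f\|_I\lesssim\sum_j\sqrt{j+1}\,2^{-j/4}\sqrt{d\rho/n}\lesssim\sqrt{dW}/n .$$

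We have $\|y\|_\infty\le2\|x\|_\infty\le4\Lambda\rho$ and $\sum_j\dim E_j\le4n$. Expand each $y$ in an Auerbach basis of $(E_j,\|\cdot\|_\infty)$, and expand $f_0$ in its $n+1$ nodal values. This writes $\tilde f(\tau)=\sum_i\phi_i(\tau)u_i$, with scalar functions $\phi_i$ and at most $6n$ vectors $u_i\in\mathbb R^{\mathcal S}$, where
$$\sum_i|\phi_i(\tau)|\,\|u_i\|\le d+16\Lambda n\rho\lesssim W .$$
Probe each $u_i$ and return $\sum_i\phi_i(\tau)\widehat{P_\tau u_i}$. The probes add error $\lesssim\kappa W^3$. ∎

### B.6 Proof of Lemma 6.3

Keep the notation of B.5 and put $f=V-V(b)$. Since $\|f\|_I\le2\Lambda W$, replacing $P_\tau$ by $P_b$ costs at most $2\Lambda W^2\lesssim\kappa W^2$. For each pair $(s,a)$, the function $w(\tau)=(P_bf(\tau))(s,a)$ is convex and $2\Lambda$-Lipschitz. We recover all these functions.

First probe $f$ at the $n+1$ cell endpoints. This gives $w$ there within $\nu=C\kappa W^3$. Inside an interior cell, $w'$ increases by at most the chord slope of the next cell minus that of the previous cell. Inside an end cell it increases by at most $4\Lambda$. These bounds sum to at most $16\Lambda$.

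Use the estimated slopes and add $4\nu/\rho$ per cell. The tracker then knows valid bounds whose sum is at most $16\Lambda+8n\nu/\rho$. By (6), for each $(s,a)$ it knows numbers $\beta_J$ with
$$0\le c_J(w)\le\beta_J,\qquad\sum_{J\in\mathcal J_j}\beta_J\le4\Lambda\rho+2n\nu\quad\text{for every }j.$$

Fix $j<\lceil\log n\rceil$, and assign the members of $\mathcal J_j$ independently and uniformly to $n$ buckets. Call the assignment *good* for $(J,s,a)$ if the other members of $J$'s bucket have total $\beta$ at most $8\Lambda\rho/n+4\nu$. By Markov's inequality this has probability at least $1/2$.

There are at most $n^2N\le N^3$ triples. Hence some list of $\lceil3\lambda\rceil$ assignments contains a good one for every triple. The tracker knows all the $\beta_J$, so it can find such a list by search.

For every bucket of every assignment, probe $u=\sum_{J\in\text{bucket}}c_J(f)$, which has norm at most $\Lambda\rho$. The $(s,a)$ entry of $P_bu$ is $\sum_{J\in\text{bucket}}c_J(w)$. A good assignment therefore gives $c_J(w)$ within $O(\rho/n+\nu)$.

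Insert these estimates in (5) and omit the levels $j\ge\lceil\log n\rceil$. The omission costs $O(\rho/n)$, and each of the $O(\lambda)$ retained levels costs $O(W/n^2+\kappa W^3)$. The number of probes is $O(n\lambda^2)$. ∎

### B.7 Proof of Proposition 6.4

Put $n'=(T/\kappa)^{1/3}$, so that $\kappa^{1/3}T^{-4/3}=h/n'$. If $n'<\lambda$, value iteration suffices. Otherwise take $n=\lceil n'/\lambda\rceil$.

In each window, start from $V=0$ and perform $O(\log T)$ sweeps. Each uses $v=V(b)$ and obtains $G$ from Lemma 6.3. Report the last $Q$. This takes $O(n\lambda^3)$ probes, which fit in the preparation period for a suitable $W\asymp n\lambda^3h$. With enough sweeps, Lemma 6.1(c) bounds the error by a constant times
$$T^{-2}+\lambda(W/n^2+\kappa W^2)\lesssim\lambda^5h/n'.$$
If this $W$ has $\kappa W>1/12$, then $\kappa W^2\gtrsim h$, and value iteration already meets the bound. ∎

### B.8 Proof of Proposition 6.5

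Put
$$W=nh,\qquad W_\ell=16^{-\ell}W,\qquad d_\ell=\kappa W_\ell^2,\qquad\epsilon=h\sqrt{\kappa W}=\sqrt{d_0W}/n .$$
Then $\varphi(n)=\min\{d_0,\epsilon\}$. From $\kappa n^2\le T$ we get
$$d_0\le h,\qquad d_0/\epsilon\le\sqrt n,\qquad\kappa W^3\le\varphi(n).\tag{7}$$

We may assume that $\kappa W$ is below any fixed constant. Otherwise $\varphi(n)\gtrsim h$ and value iteration suffices. We may also assume that $n$ exceeds any fixed constant. Indeed, either $n\ge C_*$, or $n=\lfloor\sqrt{T/\kappa}\rfloor$ and $\kappa W\ge1/(4n)$.

**Schedule.** Let $L$ be the largest $\ell\ge1$ with $d_\ell\ge\epsilon$, or $0$ if there is none. Then $d_L\le256\varphi(n)$, and (7) gives $32^L\le\sqrt n$.

Level $\ell\le L+1$ uses windows of length $W_\ell$. Group the backups into consecutive slots of four. Give level $\ell$ the slots whose index is an odd multiple of $2^\ell$. Each of its preparation periods then has room for at least
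$$n32^{-\ell}/8-2\ \ge\ n32^{-\ell}/16$$
probes. The preparation of a window ends before that of any of its subwindows begins.

**A coarse forecast.** On each level-$0$ window meeting $[1/2,1]$, we find a piecewise linear function within $O(d_0)$ of $V^\star$. It has at most $n/32$ nodes and costs at most $n/32$ probes.

*Case 1: $n=\lfloor\sqrt{T/\kappa}\rfloor$.* Here $d_0\ge h/4$. Divide every window meeting $[1/4,1]$ into $\lfloor n/64\rfloor$ equal pieces. List all their endpoints as $\sigma_0<\sigma_1<\cdots$; the spacing is at most $128h$. Starting from $v_0=0$, compute
$$v_{i+1}=\max_a\big(\hat r_{\sigma_{i+1}}+\gamma\widehat{P_{\sigma_{i+1}}v_i}\big)$$
in the preparation period of the window containing $(\sigma_i,\sigma_{i+1}]$.

The errors satisfy $e_{i+1}\le\gamma e_i+Ch$. The recursion runs for $\Omega(T)$ steps before reaching a window that meets $[1/2,1]$. There $e_i\lesssim h$, and linear interpolation has error $\lesssim h\le4d_0$.

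*Case 2: $n=\lceil C_*(K+1)\log^2T\rceil$.* At a fixed time in the window, $O(\log T)$ steps of the same iteration estimate $V^\star$ within $E=Cd_0$, since $d_0\ge T^{-2}$. Take $E\ge\Lambda d_0$.

Starting with the whole window, estimate $V^\star$ at the ends and midpoint of an interval $J$. Bisect $J$ if $|J|>d_0$ and the estimate of $\|c_J(V^\star)\|$ exceeds $3E$.

An interval with no interior kink has $\|c_J(V^\star)\|\le E$, so it is not bisected. Thus at most $K$ intervals are bisected at each depth. The depth is $O(\log T)$, since $W/d_0\le T$. The total is $O((K+1)\log^2T)$ probes and no more nodes, which is at most $n/32$ for large $C_*$.

On a final interval, either $|J|\le d_0$ or $\|c_J(V^\star)\|\le5E$. In the first case the Lipschitz bound controls the interpolation error. In the second, the convex function (4) has $\|c_J(\bar V)\|\le6E$. The gap between a convex function and its chord is concave and nonnegative, so it is at most twice its midpoint value. In both cases the interpolant of the estimates is within $O(d_0)$ of $V^\star$.

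**Level 0.** Let $V_0$ be the envelope of the coarse forecast. By Lemma 6.1(b), it is within $O(d_0)$ of $V^\star$. It is piecewise linear on the same nodes: its interpolant on those nodes belongs to $\mathcal F(I)$ and lies between $V_0$ and the forecast, so equals $V_0$.

Put $v=V_0(b)$. Probe $V_0-v$ at each node and interpolate. This gives an estimate $G_0$ of $P_\tau(V_0(\tau)-v)$ with error $g_0\lesssim\kappa W^3\le\varphi(n)$.

**Levels $1,\dots,L$.** Fix an integer $q$ with $256\gamma^q\le1/2$. A level-$\ell$ window inherits $v$, $V_{\ell-1}$ and $G_{\ell-1}$ from its parent. Put $V^0=V_{\ell-1}$. For $i=0,\dots,q$, set
$$G^i=G_{\ell-1}+\big(\text{the estimate of }P_\tau(V^i-V^0)\text{ from Lemma 6.2}\big).$$
For $i<q$, let $V^{i+1}$ be the result of a sweep from $(V^i,G^i)$. Finally put $(V_\ell,G_\ell)=(V^q,G^q)$. The schedule allows a sketch parameter $n_\ell\asymp n32^{-\ell}$.

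Let $g_\ell$ be the error of $G_\ell$ as an estimate of $P_\tau(V_\ell(\tau)-v)$. We claim that, for suitable constants $C_1$ and $A\ge1$,
$$\|V_\ell-V^\star\|_I\le Ad_\ell,\qquad g_\ell\le C_1\sqrt A\,\epsilon\sum_{j=0}^{\ell}2^{-j}.\tag{8}$$
This holds at level $0$ when both constants are large.

Assume it at level $\ell-1$, and write $e^i=\|V^i-V^\star\|_I$. Then $e^0\le256Ad_\ell$. Whenever $e^i\le256Ad_\ell$, we have $\|V^i-V^0\|_I\le512Ad_\ell\le W_\ell$, provided $\kappa W\le1/(512A)$. By Lemma 6.2 and (7), the new sketch errs by at most
$$C\big(\sqrt{Ad_\ell W_\ell}/n_\ell+\kappa W_\ell^3\big)\le C_1\sqrt A\,2^{-\ell}\epsilon .$$
Here we used $\sqrt{d_\ell W_\ell}=64^{-\ell}n\epsilon$, and $C_1$ does not depend on $A$. So $G^i$ obeys the second bound in (8). Since $\epsilon\le d_\ell$, Lemma 6.1(c) gives
$$e^{i+1}\le\gamma e^i+C_2\sqrt A\,d_\ell ,$$
with $C_2$ independent of $A$.

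Choose $A$ so that $C_2\sqrt A\le(1-\gamma)A/2$, and then fix the constant bounding $\kappa W$. The inequality $e^i\le256Ad_\ell$ now persists, and
$$e^q\le256\gamma^qAd_\ell+Ad_\ell/2\le Ad_\ell .$$
This proves (8).

**Report.** Level $L+1$ makes one sweep from $(V_L,G_L)$ and reports its $Q$. The error is $\lesssim d_L+g_L$. If $L=0$, then $g_L\lesssim\varphi(n)$ as shown above. If $L\ge1$, then $g_L\lesssim\epsilon=\varphi(n)$. Since $d_L\le256\varphi(n)$, the proof is complete. ∎

### B.9 Proof of Theorems 4.1 and 4.2

**Upper bounds.** The function $\varphi$ is increasing, and $\varphi(cx)\le c^2\varphi(x)$ for $c\ge1$. Also $\varphi(\sqrt{T/\kappa})=\kappa^{1/4}T^{-5/4}$. So Proposition 6.5 gives the upper bound of Theorem 4.1. Combining it with Proposition 6.4 and $\mathcal E_N\le\mathcal E$ gives that of Theorem 4.2.

**Lower bounds.** For Theorem 4.1 put $\bar n=\min\{K+1,\sqrt{T/\kappa}\}$, so that $R=\varphi(\bar n)$. For Theorem 4.2 put $\bar n=\min\{K+1,(T/\kappa)^{1/3}\}$, so that $R'=\kappa\bar n^2h^2$.

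If $\bar n<2^{12}$, it suffices to prove error $\gtrsim\kappa h^2$. Take one state, one action, and
$$r_\tau=\pm\frac{\kappa}{6h}(\tau-1+h)_+^3 .$$
Both paths are admissible. At time $1-h/2$ they have produced the same answers, while their values differ by at least $\kappa h^2/24$.

Otherwise let $n$ be the largest power of two with $n\le2^{-12}\bar n$. Then $2^{11}n\le K$. For Theorem 4.1, take the largest $k$ allowed by (1), so that $k/m\ge\frac12\min\{1,T/(\kappa n^3)\}$. Proposition 5.2(a) gives error
$$\gtrsim\ \kappa n^2h^2\min\Big\{1,\sqrt{T/(\kappa n^3)}\Big\}=\varphi(n)\ \gtrsim\ R .$$

For Theorem 4.2 we have $\kappa n^3\le T$, so (1) allows $k=m$. Proposition 5.2(b) gives error $\gtrsim\kappa n^2h^2\gtrsim R'$. The example has $(128T+130)(256n+2)\le2^{16}T^{4/3}\le N$ state-action pairs. ∎
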